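\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sharp Worst-Case Iterated Logarithm Bound for Noise Free Filters under Small System Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a uniformly completely observable linear system with bounded coefficients and a Gaussian initial condition. The Kalman-Bucy filter designed for zero system noise is known to tolerate small noise if its error equation is uniformly exponentially stable. We ask how far this extends to filters, linear or not, that do not know the noise level $\epsilon$ and that merge almost surely with the optimal filter when $\epsilon=0$. For uniformly non-degenerate noise, a linear filter of this kind can have bounded error if and only if the signal equation has an exponential dichotomy. For almost every realisation of a stable, fully observed system with random growth rates, in an explicit parameter range, every such filter has peak mean square error at least $(2c_m\Delta-o(1))\log\log(1/\epsilon)$ along a sequence $\epsilon\to0$. Here $c_m$ is an explicit constant depending on the dimension, and $\Delta$, which equals $2$ in this example, is the jump of the Riccati solution at $\epsilon=0$. We prove an upper bound with the same constant $2c_m\Delta$ for every system in the class.
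\end{abstract}

\keywords{Kalman-Bucy; Noise free; Small noise limit; Lower bound; Exponential dichotomy}

\maketitle

\section{Introduction}\label{S1}

The classical stability theory of the Kalman-Bucy filter \cite{OP} uses system noise to erase the initial condition. Observability can take over this role. Ni and Zhang \cite{NZ} proved stability of the Riccati equation for a noise free signal under uniform complete observability. Reddy, Apte and Vadlamani \cite[Theorems 3.6 and 4.1]{RAV} then showed that a wrongly initialised filter merges almost surely with the optimal one; see also \cite{vH} for constant coefficients.

Noise free models are widely used in data assimilation \cite{Boc}, although no such model is exact. One therefore wants to know what happens when the signal carries noise of a small unknown size $\epsilon$. By \cite[Theorem 5.2]{RAV}, the noise free filter, run on the noisy data, approaches the optimal filter at each time as $\epsilon\to0$. That theorem assumes, in addition to observability, that the filter error equation is exponentially stable, and its proof uses this uniformly in the starting time. Without such a hypothesis the error of the noise free filter can grow without bound. This is the classical divergence phenomenon \cite{Fitz}, and \cite[Example 2]{RQM} is a recent illustration. These examples concern one particular filter. They leave open whether another filter could be asymptotically exact for the noise free model and also safe under small noise.

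We answer this question under the standing assumptions of \cite{RAV}, with a Gaussian initial condition. Call a filter \emph{proximal} if it does not depend on $\epsilon$ and merges almost surely with the optimal filter when $\epsilon=0$. The results are as follows.

(a) Suppose the noise is uniformly non-degenerate. A linear proximal filter with bounded error for some $\epsilon>0$ exists if and only if the hypothesis of \cite{RAV} holds, and this is equivalent to an exponential dichotomy of the signal equation (Theorem \ref{thm:linear}).

(b) Nonlinear filters cannot remove the obstruction. Let a fully observed signal have growth rate $+1$ or $-1$, chosen independently at integer times, with probability $p\in(1/(1+e^4),1/2)$ for $+1$. For almost every realisation, which is known to the filter, every proximal filter has peak mean square error at least $(2c_m\Delta-o(1))\log\log(1/\epsilon)$ along a sequence $\epsilon\to0$ (Theorem \ref{thm:lower}). The constants are defined in \eqref{constants}, and here $\Delta=2$. The peak error is thus unbounded as the noise tends to zero, although it is bounded if $\epsilon$ is known.

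(c) For every uniformly completely observable system, some proximal filter has peak error at most $(2c_m\Delta+o(1))\log\log(1/\epsilon)$ (Theorem \ref{thm:upper}). By (b), the constant cannot be improved in any dimension. The lower end of the range in (b) is also sharp: for $0<p<1/(1+e^4)$ the same filter has bounded error (Theorem \ref{thm:threshold}).

The proof of (a) uses standard Lyapunov and admissibility arguments. The main results are (b) and (c), and they draw on ideas from statistics. That doing well at one parameter value has a logarithmic cost elsewhere is the theme of Bickel \cite{Bic} and of Brown and Low \cite{BL}. Iterated logarithms arise from almost sure requirements in sequential testing (Farrell \cite{Far}, Robbins \cite{Rob}) and in model selection \cite{HQ,PG}. Our use of disjoint first-alarm events and of summable error probabilities follows that tradition. Banks of Kalman filters compared through likelihoods go back to Magill \cite{Mag}. What is specific to the present problem is that the dynamics amplifies noise of many different sizes to order one, at different times. I am not aware of an earlier lower bound of this kind for filtering.

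Section \ref{S2} describes the model and diagonalises its dependence on $\epsilon$. Linear filters are treated in Section \ref{S3}. Section \ref{S4} contains the lower bound, and Section \ref{S5} constructs the filter that attains it.

\section{Problem Setup}\label{S2}

For $\epsilon\in[0,1]$, the signal $x_t\in\mathbb{R}^m$ and the observation $y_t\in\mathbb{R}^n$ satisfy
\begin{align}\label{model}
dx_t=A_tx_t\,dt+\epsilon F_t\,dV_t,\qquad dy_t=C_tx_t\,dt+R_t^{1/2}dW_t,\qquad y_0=0 .
\end{align}
The standard Brownian motions $V,W$ and the vector $x_0\sim\mathcal{N}(m_0,P_0)$ are independent. We write $\PP_\epsilon$ and $\E_\epsilon$ when the data are generated at noise level $\epsilon$. Put $\Y_t:=\sigma(y_s:s\le t)$ and $S_t:=C_t^TR_t^{-1}C_t$, and let $\dot\Phi_t=A_t\Phi_t$, $\Phi_0=I$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the Hilbert-Schmidt norm is $\|\cdot\|_{HS}$. Two assumptions are always in force.

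\begin{asu}\label{as:bdd}
The functions $A_t,C_t,F_t,R_t,R_t^{-1}$ are deterministic, continuous and bounded, with $R_t>0$, and $P_0>0$.
\end{asu}

\begin{asu}\label{as:uco}
The system is uniformly completely observable: there are $\tau,\rho_1,\rho_2>0$ with
\[
\rho_1I\le\int_{t-\tau}^t\Phi_t^{-T}\Phi_s^TS_s\Phi_s\Phi_t^{-1}ds\le\rho_2I,\qquad t\ge\tau .
\]
\end{asu}

The Kalman-Bucy filter tuned to the level $\delta\in[0,1]$ is given by
\begin{align}
d\hat x^\delta_t&=A_t\hat x^\delta_t\,dt+Q^\delta_tC_t^TR_t^{-1}(dy_t-C_t\hat x^\delta_t\,dt),&\hat x^\delta_0&=m_0,\label{KB}\\
\dot Q^\delta_t&=A_tQ^\delta_t+Q^\delta_tA_t^T-Q^\delta_tS_tQ^\delta_t+\delta^2F_tF_t^T,&Q^\delta_0&=P_0 .\label{DRE}
\end{align}
We regard $\hat x^\delta$ as a functional of $y$, whatever the true level is. Under $\PP_\epsilon$ the optimal filter is $\hat x^\epsilon$. Set
\[
P_t:=Q^0_t,\qquad D^\epsilon_t:=Q^\epsilon_t-P_t,\qquad U^\epsilon_t:=\hat x^\epsilon_t-\hat x^0_t,\qquad B_t:=A_t-P_tS_t,
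\]
and let $\Psi_{t,s}$ be the transition matrix of $\dot z=B_tz$.

\begin{defn}
A \emph{filter} is a family $X=(X_t)_{t\ge0}$ of $\mathbb{R}^m$-valued measurable functionals of $(y_s)_{s\le t}$. It may depend on all the coefficients, including their future values, but not on the true level $\epsilon$. It is \emph{linear} if $X_t=u_t+\int_0^t\kappa_t(s)\,dy_s$ with deterministic $u_t$ and $\kappa_t\in L^2[0,t]$. It is \emph{proximal} if $X_t-\hat x^0_t\to0$ as $t\to\infty$, $\PP_0$-almost surely. Its \emph{peak regret} is
\[
\RR(X,\epsilon):=\sup_{t\ge0}\E_\epsilon|X_t-\hat x^\epsilon_t|^2 .
\]
\end{defn}

The pair $(x,y)$ is the noise free solution plus $\epsilon$ times an independent centred Gaussian process. For a linear filter it follows that
\begin{align}\label{affine}
\E_\epsilon[(X_t-x_t)(X_t-x_t)^T]=\E_0[(X_t-x_t)(X_t-x_t)^T]+\epsilon^2\Xi_t,
\end{align}
where $\Xi_t\ge0$ does not depend on $\epsilon$. Taking $X=\hat x^\delta$ gives
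\begin{align}\label{mono}
Q^\epsilon_t\le\E_\epsilon[(\hat x^\delta_t-x_t)(\hat x^\delta_t-x_t)^T]\le Q^\delta_t,\qquad\epsilon\le\delta .
\end{align}
Moreover $q:=\sup_t\tr Q^1_t$ is finite. Indeed, by the two assumptions, the least squares fit of a noise free trajectory to the data on $[t-\tau,t]$ estimates $x_t$ with bounded mean square error. In particular $P_t$ and $B_t$ are bounded. Since
\begin{align}\label{pyth}
\E_\epsilon|X_t-x_t|^2=\tr Q^\epsilon_t+\E_\epsilon|X_t-\hat x^\epsilon_t|^2,
\end{align}
the peak regret and the peak mean square error differ by at most $q$.

The two constants in our bounds are
\begin{align}\label{constants}
\Delta:=\lim_{\epsilon\downarrow0}\,\sup_{t\ge0}\|D^\epsilon_t\|,\qquad
c_m:=\max_{r>0}\frac1r\,\E\big[\chi^2_m;\ \chi^2_m\le r\big],
\end{align}
where $\chi^2_m$ is a chi-square variable with $m$ degrees of freedom. The limit exists by \eqref{mono}, and $\Delta\le q$. Let $r_m$ be a point where the maximum is attained. We have $0<c_m<1$, $c_1\approx0.214$, and $c_m\to1$ as $m\to\infty$.

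We next separate the effect of the system noise. Define $\nu_t:=\int_0^tR_s^{-1/2}(dy_s-C_s\hat x^0_s\,ds)$. By \eqref{KB}, both $\hat x^0$ and $y$ can be recovered causally from $\nu$, so $\nu$ generates $\Y_t$. Subtracting \eqref{KB} with $\delta=0$ from \eqref{model} gives
\begin{align}\label{split}
x_t-\hat x^0_t=e^0_t+\epsilon e_t,\qquad
\nu_t=\nu^0_t+\epsilon\int_0^tR_s^{-1/2}C_se_s\,ds,\qquad
e_t:=\int_0^t\Psi_{t,s}F_s\,dV_s .
\end{align}
Here $e^0$ and $\nu^0$ are the error and the innovation of the noise free problem. Thus they are independent of $V$, $\nu^0$ is a standard Brownian motion, and $e^0_t\sim\mathcal{N}(0,P_t)$ is independent of $(\nu^0_s)_{s\le t}$.

Let $K_t$ be the covariance operator of the process $R^{-1/2}Ce$ on $L^2([0,t];\mathbb{R}^n)$. It is of trace class. For fixed $t$, choose an orthonormal basis $(\varphi_j)$ with $K_t\varphi_j=\beta_j\varphi_j$, and put $Y_j:=\int_0^t\varphi_j^Td\nu$.

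\begin{lem}\label{lem:diag}
Fix $t$ and $\epsilon$, and let $\mu_j:=\epsilon^2\beta_j$.
\begin{enumerate}
\item[(i)] Under $\PP_\epsilon$ the $Y_j$ are independent $\mathcal{N}(0,1+\mu_j)$ variables. The laws of $(y_s)_{s\le t}$ under $\PP_\epsilon$ and $\PP_0$ are equivalent, and their likelihood ratio satisfies
\begin{align}\label{LR}
L^\epsilon_t=\prod_j(1+\mu_j)^{-1/2}\exp\Big(\frac{\mu_jY_j^2}{2(1+\mu_j)}\Big),\qquad
\E_0\sqrt{L^\epsilon_t}=\prod_j\Big(1+\frac{\mu_j^2}{4(1+\mu_j)}\Big)^{-1/4}.
\end{align}
\item[(ii)] There are deterministic vectors $d_j\in\mathbb{R}^m$ such that
\begin{align}\label{Uexp}
U^\epsilon_t=\sum_jd_j\sqrt{\frac{\mu_j}{1+\mu_j}}\;Y_j,\qquad
\sum_jd_jd_j^T\le D^\epsilon_t\le\epsilon^2\,\E[e_te_t^T].
\end{align}
Also $\E_\epsilon|U^\epsilon_t|^2\le\epsilon^2\E|e_t|^2$ and $\E_\epsilon|U^\epsilon_t|^2\le\epsilon^2\|K_t\|\tr D^\epsilon_t$.
\item[(iii)] Let $\zeta$ be any continuous centred Gaussian process on $[0,t]$, independent of $\nu^0$, with covariance operator $K$. The total variation distance between the laws of $\nu^0+\int_0^\cdot\zeta_s\,ds$ and $\nu^0$ is at most $\|K\|_{HS}$.
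\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{split}, $Y_j=\xi_j+\sqrt{\mu_j}\,Z_j$ with independent standard normal variables $\xi_j$, $Z_j$, where $\xi_j$ comes from $\nu^0$ and $Z_j$ from $V$. We omit $Z_j$ if $\beta_j=0$. The $Y_j$ generate $\Y_t$ and $\sum\mu_j<\infty$, so (i) follows by multiplying one-dimensional Gaussian densities and integrals.

Write $e_t=\sum_jh_jZ_j+e'$, with $e'$ independent of all the $Z_j$. By \eqref{split}, $U^\epsilon_t$ and $D^\epsilon_t$ are the conditional mean and covariance of $\epsilon e_t$ given $\Y_t$. Conditionally, the $Z_j$ are independent, with means $\sqrt{\mu_j}Y_j/(1+\mu_j)$ and variances $1/(1+\mu_j)$. This gives (ii) with $d_j=\epsilon h_j/\sqrt{1+\mu_j}$. For the last inequality, note that $\E_\epsilon|U^\epsilon_t|^2=\sum_j\mu_j|d_j|^2$.

In (iii), let $\mu_j$ now denote the eigenvalues of $K$. The same diagonalisation gives the relative entropy $\frac12\sum(\mu_j-\log(1+\mu_j))\le\frac14\|K\|_{HS}^2$, and Pinsker's inequality applies.
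\end{proof}

\section{Small noise analysis for linear filters}\label{S3}

In this section we show that the hypothesis of \cite[Theorem 5.2]{RAV} is exactly what a linear filter needs for a bound that is uniform in time. The equation $\dot z=A_tz$ has an \emph{exponential dichotomy} if there are a projection $E$ and constants $M,\alpha>0$ with
\[
\|\Phi_tE\Phi_s^{-1}\|+\|\Phi_s(I-E)\Phi_t^{-1}\|\le Me^{-\alpha(t-s)},\qquad t\ge s\ge0 .
\]
We use the admissibility theorem of Massera and Sch\"affer \cite{MS}: for bounded continuous $A_t$, there is an exponential dichotomy if $\dot z=A_tz+u_t$ has a solution in $L^2[0,\infty)$ for every $u\in L^2[0,\infty)$.

\begin{thm}\label{thm:linear}
Suppose $F_tF_t^T\ge fI$ for some $f>0$ and all $t$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $M,\alpha>0$ with $\|\Psi_{t,s}\|\le Me^{-\alpha(t-s)}$ for all $t\ge s\ge0$.
\item[(b)] The equation $\dot z=A_tz$ has an exponential dichotomy.
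\item[(c)] $\RR(\hat x^0,\epsilon)=O(\epsilon^4)$ as $\epsilon\to0$.
\item[(d)] Some linear proximal filter $X$ has $\RR(X,\epsilon)<\infty$ for some $\epsilon\in(0,1]$.
\end{enumerate}
If they fail, then, with $\bar s:=\sup_t\|S_t\|$,
\begin{align}\label{gap}
\limsup_{t\to\infty}\|D^\epsilon_t\|\ge\epsilon\sqrt{f/\bar s}\qquad\text{for every }\epsilon\in(0,1].
\end{align}
\end{thm}

\begin{remark}
Condition (a) is Assumption 5.1 of \cite{RAV}, in the form in which it is used there. It gives $\sup_t\|D^\epsilon_t\|=O(\epsilon^2)$. By \eqref{gap}, no rate strictly between $\epsilon^2$ and $\epsilon$ can occur. Equality holds in \eqref{gap} for a scalar system with $A=0$, constant $C,R,F$ and $f=F^2$.
\end{remark}

\begin{proof}
We first show that (a) holds if the inequality in \eqref{gap} fails for one $\epsilon$. By \eqref{DRE}, $D=D^\epsilon$ solves
\[
\dot D_t=B_tD_t+D_tB_t^T+\big(\epsilon^2F_tF_t^T-D_tS_tD_t\big).
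\]
The bracket is at least $cI$ for some $c>0$ and all $t\ge t_0$. Fix $t$ and a unit vector $u$, and put $z_s=\Psi_{t,s}^Tu$ and $\omega(s)=z_s^TD_sz_s$. On $[t_0,t]$ we have $\dot\omega\ge c|z_s|^2\ge(c/q)\omega$, and so $\omega(s)\le qe^{-c(t-s)/q}$. For $s\ge t_0+1$, boundedness of $B$ gives
\[
\omega(s)\ge c\int_{s-1}^s|z_r|^2dr\ge c'|z_s|^2 .
\]
This proves (a) for $s\ge t_0+1$. Boundedness of $B$ extends it to all $s\ge0$.

(d)$\Rightarrow$(a). By \eqref{affine} and \eqref{pyth}, $\sup_t\tr\Xi_t<\infty$. Under $\PP_0$ the vectors $X_t-\hat x^0_t$ are Gaussian and tend to zero almost surely, hence also in $L^2$. Therefore, for every $\epsilon\in(0,1]$,
\[
\tr Q^\epsilon_t\le\E_\epsilon|X_t-x_t|^2=\tr P_t+o(1)+\epsilon^2\tr\Xi_t\qquad(t\to\infty).
\]
So the inequality in \eqref{gap} fails for small $\epsilon$.

(a)$\Rightarrow$(c)$\Rightarrow$(d). Under (a), $\E|e_t|^2$ is bounded, and so is $\|K_t\|$ by Young's convolution inequality. Lemma \ref{lem:diag}(ii) gives (c). For (d), take $X=\hat x^0$.

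For the remaining implications, let $u\in L^2[0,\infty)$ and $\eta_t:=\int_0^t\Psi_{t,s}u_s\,ds$.

(a)$\Rightarrow$(b). Both $\eta$ and $\psi_s:=-\int_s^\infty\Psi_{t,s}^TS_t\eta_t\,dt$ belong to $L^2$. We have $\dot\psi=S\eta-B^T\psi$ and $\dot P=AP+PB^T$. Hence $z=\eta+P\psi$ is an $L^2$ solution of $\dot z=Az+u$, and the admissibility theorem applies.

(b)$\Rightarrow$(d). The Green function of the dichotomy gives a solution of $\dot z=Az+u$ with $\|z\|_{L^2}+\|z\|_{L^\infty}\le M'\|u\|_{L^2}$. The difference $\xi=z-\eta$ solves $\dot\xi=B\xi+PSz$. With the Lyapunov function of \cite{NZ,RAV},
\[
\frac{d}{dt}\,\xi^TP^{-1}\xi=-\xi^TS\xi+2\xi^TSz\le z^TSz .
\]
Since $P_t$ is bounded, $|\eta_t|\le M''\|u\|_{L^2}$ for all $t$ and $u$. This says that $\int_0^t\Psi_{t,s}\Psi_{t,s}^Tds$ is bounded. Hence $\E|e_t|^2$ is bounded, and Lemma \ref{lem:diag}(ii) gives (d) with $X=\hat x^0$.
\end{proof}

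\section{Lower bound in the case of arbitrary filters}\label{S4}

Fix $p\in(0,1/2)$. Let $\sigma_0,\sigma_1,\dots$ be independent signs with $\mathbf{P}(\sigma_j=1)=p$. Let $a_t$ be the piecewise linear function with $a_j=\sigma_j$ at the integers. We consider the system
\begin{align}\label{example}
n=m,\qquad A_t=a_tI,\qquad C_t=R_t=F_t=P_0=I .
\end{align}
The signs are drawn once and are then fixed and known. The symbols $\mathbf{P},\mathbf{E}$ refer to them alone. Assumptions \ref{as:bdd} and \ref{as:uco} hold for every sign sequence. All the matrices are multiples of $I$, and we identify them with scalars.

With $H_t:=1+\int_0^t\Phi_s^2ds$, we have
\begin{align}\label{scalar}
P_t=\frac{\Phi_t^2}{H_t},\qquad\Psi_{t,s}=\frac{\Phi_tH_s}{\Phi_sH_t}.
\end{align}
For almost every sign sequence, $t^{-1}\log\Phi_t\to2p-1<0$. Then $H_\infty<\infty$, and $P_t$ and $\Psi_{t,0}$ decay exponentially. There are also arbitrarily long intervals on which $a=1$, so condition (a) of Theorem \ref{thm:linear} fails.

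For $\epsilon>0$, the solution of $\dot Q=2a_tQ-Q^2+\epsilon^2$, $Q_0=1$, stays between $\sqrt{1+\epsilon^2}-1$ and $\sqrt{1+\epsilon^2}+1$. It approaches the upper value along those long intervals. Consequently $\Delta=2$.

\begin{thm}\label{thm:lower}
Let $m\ge1$ and $1/(1+e^4)<p<1/2$. For almost every sign sequence, every proximal filter $X$ for the system \eqref{example} satisfies
\[
\limsup_{\epsilon\to0}\frac{\RR(X,\epsilon)}{\log\log(1/\epsilon)}\ge4c_m=2c_m\Delta .
\]
\end{thm}

\begin{remark}
Proximality is the only requirement on $X$, and it is the property proved in \cite[Theorem 3.6]{RAV} for wrongly initialised Kalman-Bucy filters. It cannot simply be omitted, because $\RR(\hat x^1,\epsilon)\le q$ for all $\epsilon$ by \eqref{mono}.
\end{remark}

\subsection{Intervals on which the noise becomes visible}

Each coordinate of $e$ has variance $v_t:=\int_0^t\Psi_{t,s}^2ds$ and covariance kernel $k(r,s)=k(s,r)=\Psi_{s,r}v_r$ for $r\le s$. Put $\Gamma_t:=\|k\|_{L^2([0,t]^2)}$. By Lemma \ref{lem:diag}(iii), the level $\epsilon$ cannot be distinguished from zero up to time $t$ if $\epsilon^2\Gamma_t$ is small. The next lemma finds many intervals on which such noise is rapidly amplified.

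\begin{lem}\label{lem:bursts}
Let $1/(1+e^4)<p<1/2$. For almost every sign sequence there are arbitrarily large integers $N$ with the following property. With $\ell:=\lceil\log\log N\rceil$, there are $J\ge Np^{\ell+1}/2$ times $s_1,\dots,s_J$ such that $s_i+\ell<s_{i+1}$ and
\begin{align}\label{bursts}
a=1\ \text{ on }[s_i,s_i+\ell],\qquad\Gamma_{s_i}\le\ell\,v_{s_i},\qquad N\le\log v_{s_i}\le20N\ell .
\end{align}
\end{lem}

\begin{proof}
For integers $0\le i\le j$, define
\[
\Pi_{ij}:=e^{2(\sigma_{i+1}+\dots+\sigma_j)},\qquad w_j:=\sum_{i=0}^j\Pi_{ij},\qquad G_j:=\sum_{0\le i\le i'\le j}\Pi_{ii'}w_i^2 .
\]
Then $w_0=1$ and $w_j=1+e^{2\sigma_j}w_{j-1}<9w_{j-1}$. For $r\le s$, the integral $\int_r^sa$ differs by at most $3$ from the sum of the $\sigma_j$ with $\lfloor r\rfloor<j\le\lfloor s\rfloor$. Thus \eqref{scalar} gives
\begin{align}\label{discrete}
v_s\le e^6w_{\lfloor s\rfloor},\qquad v_j\ge e^{-6}H_\infty^{-2}(w_j-1),\qquad\Gamma_{j+1}^2\le2e^{18}G_j .
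\end{align}

Let $\Lambda(\alpha):=pe^{2\alpha}+(1-p)e^{-2\alpha}$ and $\alpha_*:=\frac12\log\frac{1-p}p$. (This is Kesten's exponent \cite{Kes} for the recursion of $w_j$.) We have $\Lambda<1$ on $(0,\alpha_*)$ and $\Lambda>1$ on $(\alpha_*,\infty)$. The hypothesis on $p$ says that $0<\alpha_*<2$. So we can fix $\alpha\in(0,1)$ with $\alpha<\alpha_*<1+\alpha$.

For $M>1$, let $T=T(M):=\min\{j:w_j\ge M\}$, so that $w_j<9M$ for $j\le T$. We have
\[
\mathbf{E}[w_{j+1}^{1+\alpha}\mid\sigma_0,\dots,\sigma_j]\ge\Lambda(1+\alpha)\,w_j^{1+\alpha}.
\]
Summing on the events $\{j<T\}$ gives
\[
(\Lambda(1+\alpha)-1)\,\mathbf{E}\sum_{j<T}w_j^{1+\alpha}\le(9M)^{1+\alpha}.
\]
In particular $T<\infty$ almost surely. For $i\le i'\le T$ we have $\Pi_{ii'}w_i\le w_{i'}<9M$, whence
\[
\Pi_{ii'}w_i^2\le(9M)^{1-\alpha}\,\Pi_{ii'}^\alpha\,w_i^{1+\alpha}.
\]
The variable $\Pi_{ii'}^\alpha$ has mean $\Lambda(\alpha)^{i'-i}$ and is independent of $w_i\mathsf{1}_{\{i\le T\}}$. It follows that
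\begin{align}\label{GT}
\mathbf{E}\,G_T\le\frac{(9M)^{1-\alpha}}{1-\Lambda(\alpha)}\,\mathbf{E}\sum_{i\le T}w_i^{1+\alpha}\le c(p)M^2 .
\end{align}

For $N<i\le2N$, put $M_i:=9^{(\ell+2)i}$ and $T_i:=T(M_i)$. Since $w$ grows by a factor less than $9$ in each step, $T_{i+1}>T_i+\ell+1$. Consider the events
\[
\mathcal{A}_i:=\{\sigma_{T_i+1}=\dots=\sigma_{T_i+\ell+1}=1\},\qquad\mathcal{B}_i:=\{G_{T_i}>\ell M_i^2\}.
\]
Each $\mathcal{A}_i$ has probability $p^{\ell+1}$, is independent of the signs up to time $T_i$, and is determined by time $T_{i+1}$. The number of $\mathcal{A}_i$ that occur is therefore binomial, with mean $Np^{\ell+1}=N^{1-o(1)}$. By \eqref{GT}, the number of $\mathcal{A}_i\cap\mathcal{B}_i$ that occur has mean at most $c(p)Np^{\ell+1}/\ell$.

With probability tending to one, $\mathcal{A}_i\setminus\mathcal{B}_i$ thus occurs for at least $Np^{\ell+1}/2$ indices. Almost surely this happens for infinitely many $N$. For such an index, take $s=T_i+1$. Then $a=1$ on $[s,s+\ell]$, and \eqref{discrete} gives
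\[
e^{-6}H_\infty^{-2}M_i\le v_s\le81e^6M_i,\qquad\Gamma_s^2\le2e^{18}\ell M_i^2 .
\]
These imply \eqref{bursts} for large $N$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a sign sequence for which $\Phi_t$ decays exponentially and Lemma \ref{lem:bursts} holds. Fix a proximal filter $X$ and $\gamma\in(0,1)$. All limits below are along the integers $N$ of the lemma. Put $t_i:=s_i+\ell$. Since $v_s\le e^{2s}$, we have $s_1\ge N/2\to\infty$.

\emph{Choice of an interval.} Let $\mathcal{E}_i:=\{|X_{t_i}-\hat x^0_{t_i}|>1\}\in\Y_{t_i}$. Proximality gives
\begin{align}\label{noalarm}
\PP_0(\mathcal{E}_1\cup\dots\cup\mathcal{E}_J)\to0 .
\end{align}
The events $\mathcal{E}'_i:=\mathcal{E}_i\setminus\bigcup_{j<i}\mathcal{E}_j$ are disjoint. We can therefore choose $i=i(N)$ with
\begin{align}\label{pigeon}
\PP_0(\mathcal{E}'_i)\le1/J\le N^{-1+o(1)}.
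\end{align}
Write $s=s_i$ and $t=t_i$.

\emph{Choice of the noise level.} Define $\lambda>0$, $\epsilon>0$ and $\theta$ by
\[
\lambda^2:=4(1-\gamma)\log N,\qquad\epsilon^2\Psi_{t,s}^2v_s=\lambda^2/r_m,\qquad\theta:=\epsilon\Psi_{t,s}e_s .
\]
Then $\theta\sim\mathcal{N}(0,\lambda^2r_m^{-1}I)$, and so
\begin{align}\label{trunc}
\E[|\theta|^2;\ |\theta|\le\lambda]=c_m\lambda^2 .
\end{align}
By \eqref{scalar}, $H_\infty^{-1}\log N\le\Psi_{t,s}\le e^\ell$. Together with \eqref{bursts}, this gives
\begin{align}\label{small}
\epsilon^2\Gamma_s=O(\ell/\log N)\to0,\qquad\epsilon^2=O(e^{-N}),\qquad\log\log(1/\epsilon)\sim\log N .
\end{align}
The event $\bigcup_{j<i}\mathcal{E}_j$ belongs to $\Y_s$. By Lemma \ref{lem:diag}(iii), \eqref{noalarm} and \eqref{small},
\begin{align}\label{early}
\PP_\epsilon\Big(\bigcup_{j<i}\mathcal{E}_j\Big)\to0 .
\end{align}

\emph{Reduction to a Gaussian shift.} Regression on $e_s$ gives, for $0\le r\le t$,
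\[
\epsilon e_r=g(r)\theta+\epsilon\tilde e_r,\qquad g(r):=\frac{k(r,s)}{v_s\Psi_{t,s}},
\]
where $\tilde e$ is independent of $\theta$. We estimate $g$, and the covariance of one coordinate of $\tilde e$.

On $[0,s]$, the operator with kernel $k$ is the sum of two non-negative operators. One is the covariance of $\tilde e$, and the other has kernel $k(r,s)k(r',s)/v_s$. Each therefore has Hilbert-Schmidt norm at most $\Gamma_s$. For the second this reads $\int_0^sk(r,s)^2dr\le v_s\Gamma_s$, so that $\int_0^sg^2\le\ell\Psi_{t,s}^{-2}\to0$. On $[s,t]$ we have $g(r)=1/\Psi_{t,r}=e^{r-t}H_t/H_r$. Since $H_\infty/H_s\to1$,
\begin{align}\label{gnorm}
\int_0^tg(r)^2dr\le\tfrac12+o(1).
\end{align}
For $r\in[s,t]$, the process $\tilde e_r=\int_s^r\Psi_{r,u}dV_u$ is independent of its values on $[0,s]$, and each coordinate has variance at most $e^{2\ell}$. Hence the covariance operator of $\epsilon\tilde e$ on $[0,t]$ has Hilbert-Schmidt norm at most $\sqrt m\,\epsilon^2(\Gamma_s+\ell e^{2\ell})$, which tends to zero by \eqref{small}.

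By \eqref{split} and Lemma \ref{lem:diag}(iii), the law of $(\theta,(\nu_r)_{r\le t})$ under $\PP_\epsilon$ is within $o(1)$ in total variation of the law $\bar\PP$ under which
\[
d\nu_r=\theta g(r)\,dr+d\nu^0_r,\qquad\theta\text{ independent of }\nu^0 .
\]

\emph{Change of measure.} Fix a value of $\theta$ with $|\theta|\le\lambda$. By \eqref{gnorm},
\[
\rho^2:=|\theta|^2\int_0^tg^2\le2(1-\gamma+o(1))\log N .
\]
By the Cameron-Martin formula, the log-likelihood ratio of $\bar\PP(\cdot\mid\theta)$ with respect to Wiener measure has law $\mathcal{N}(\rho^2/2,\rho^2)$ under $\bar\PP(\cdot\mid\theta)$. By Chebyshev's inequality it exceeds $(1-\gamma/2)\log N$ with probability $o(1)$. The event $\mathcal{E}'_i$ is determined by $(\nu_r)_{r\le t}$, which is a Brownian motion under $\PP_0$. So \eqref{pigeon} yields
\[
\bar\PP(\mathcal{E}'_i\mid\theta)\le N^{1-\gamma/2}\,\PP_0(\mathcal{E}'_i)+o(1)\to0,
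\]
uniformly in $|\theta|\le\lambda$. Returning to $\PP_\epsilon$ and using \eqref{early}, we obtain
\begin{align}\label{miss}
\PP_\epsilon(\mathcal{E}_i\cap\{|\theta|\le\lambda\})\to0 .
\end{align}

\emph{Conclusion.} Since $g(t)=1$, \eqref{split} gives
\[
\theta=(x_t-X_t)+(X_t-\hat x^0_t)-(e^0_t+\epsilon\tilde e_t).
\]
The last bracket has second moment at most $m(P_t+\epsilon^2e^{2\ell})\to0$. The middle one has norm at most $1$ outside $\mathcal{E}_i$. Take $L^2$ norms on the event $\{|\theta|\le\lambda\}\setminus\mathcal{E}_i$. By \eqref{trunc} and \eqref{miss},
\begin{align}\label{final}
\big(\E_\epsilon|X_t-x_t|^2\big)^{1/2}\ge\lambda\sqrt{c_m-o(1)}-1-o(1).
\end{align}
By \eqref{pyth} and \eqref{small}, $\RR(X,\epsilon)\ge(4c_m(1-\gamma)-o(1))\log\log(1/\epsilon)$. Letting $\gamma\to0$ proves the theorem.
\end{proof}

\begin{remark}
If $X_t-\hat x^0_t\to0$ only in $\PP_0$-probability, we still have $\limsup_{\epsilon\to0}\RR(X,\epsilon)=\infty$. To see this, repeat the proof with $i=1$ and a fixed $\lambda$. The Cauchy-Schwarz inequality gives $\bar\PP(\mathcal{E}_1\mid\theta)\le e^{\rho^2/2}\PP_0(\mathcal{E}_1)^{1/2}\to0$ for $|\theta|\le\lambda$. Thus \eqref{final} holds for every $\lambda$.
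\end{remark}

\section{A filter attaining the lower bound}\label{S5}

We return to a general system satisfying Assumptions \ref{as:bdd} and \ref{as:uco}. The matrix $F_t$ may be degenerate. If $\sup_t\|K_t\|<\infty$, we set $X^*:=\hat x^0$. Otherwise, put $\epsilon_k:=2^{-k/2}$ and $b_k:=k\log^2(k+2)$ for $k\ge1$, and define
\begin{align}\label{switch}
X^*_t:=\begin{cases}\hat x^0_t&\text{on }\mathcal{Q}_t:=\{L^{\epsilon_k}_t\le b_k\text{ for all }k\ge1\},\\ \hat x^1_t&\text{otherwise.}\end{cases}
\end{align}
Under $\PP_0$, each $L^\delta$ is a positive martingale of mean one in the Brownian filtration of $\nu$, and we use its continuous version. The filter \eqref{switch} relies on the noise free model except while some noise level explains the data markedly better.

\subsection{The upper bound}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:bdd} and \ref{as:uco}, $\PP_0$-almost surely $X^*_t=\hat x^0_t$ for all large $t$. In particular $X^*$ is proximal. Moreover $\RR(X^*,\epsilon)<\infty$ for every $\epsilon\in(0,1]$, and
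\[
\limsup_{\epsilon\to0}\frac{\RR(X^*,\epsilon)}{\log\log(1/\epsilon)}\le2c_m\Delta .
\]
\end{thm}

\begin{remark}
For the systems of Theorem \ref{thm:lower}, the minimum of this upper limit over all proximal filters is therefore exactly $4c_m$. By Theorem \ref{thm:linear}, every linear proximal filter for these systems has infinite peak regret at every $\epsilon>0$.
\end{remark}

\begin{proof}
If $\sup_t\|K_t\|<\infty$, Lemma \ref{lem:diag}(ii) gives $\RR(\hat x^0,\epsilon)\le\epsilon^2q\sup_t\|K_t\|$, which proves the theorem. So assume that $\|K_t\|$ is unbounded.

\emph{The noise free case.} By \eqref{LR}, $\E_0\sqrt{L^{\epsilon_k}_t}\to0$ along a sequence $t\to\infty$. Martingale convergence and Fatou's lemma give $L^{\epsilon_k}_t\to0$, $\PP_0$-almost surely, for each $k$. The maximal inequality gives $\PP_0(\sup_tL^{\epsilon_k}_t>b_k)\le1/b_k$, and this is summable. Almost surely, then, only finitely many thresholds are ever exceeded, and each only during a bounded set of times. This proves the first claim.

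\emph{A tilted measure.} Let $\epsilon\in(0,1]$, and choose $k\ge1$ with $\vartheta:=\epsilon_k^2/\epsilon^2\in[1/2,1]$. Then $\log k\sim\log\log(1/\epsilon)$ as $\epsilon\to0$. Fix $t$ and write $U=U^\epsilon_t$. By \eqref{mono} and \eqref{pyth}, $\E_\epsilon|\hat x^1_t-\hat x^\epsilon_t|^2\le q$. Hence
\begin{align}\label{regret}
\E_\epsilon|X^*_t-\hat x^\epsilon_t|^2\le q+\E_\epsilon[|U|^2;\ \mathcal{Q}_t].
\end{align}
Let $\mu_j=\epsilon^2\beta_j$. By Lemma \ref{lem:diag}(i), on $\Y_t$ we have $(L^{\epsilon_k}_t)^{-1}d\PP_\epsilon=\mathcal{Z}\,d\tilde\PP$. Under the probability measure $\tilde\PP$ the $Y_j$ are independent $\mathcal{N}(0,1/\pi_j)$ variables, where
\[
\pi_j=\frac1{1+\mu_j}+\frac{\vartheta\mu_j}{1+\vartheta\mu_j},\qquad
\mathcal{Z}=\prod_j\Big(\frac{1+\vartheta\mu_j}{(1+\mu_j)\pi_j}\Big)^{1/2}.
\]
Since $\vartheta\le1$, we have $(1+\mu_j)\pi_j\ge1+\vartheta\mu_j$, and so $\mathcal{Z}\le1$. Since $\vartheta\ge1/2$,
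\[
\pi_j-\frac{\mu_j}{1+\mu_j}=\frac2{1+\mu_j}-\frac1{1+\vartheta\mu_j}\ge0 .
\]
By \eqref{Uexp}, $U$ is therefore centred Gaussian under $\tilde\PP$, with covariance at most $\sum_jd_jd_j^T\le D^\epsilon_t$. On $\mathcal{Q}_t$ we have $1\le b_k/L^{\epsilon_k}_t$. Thus, for every $\lambda\ge0$,
\begin{align}\label{twoparts}
\E_\epsilon[|U|^2;\ \mathcal{Q}_t]\le\E_\epsilon[|U|^2;\ |U|\le\lambda]+b_k\,\tilde\E[|U|^2;\ |U|>\lambda].
\end{align}
Taking $\lambda=0$ shows that $\RR(X^*,\epsilon)\le q(1+b_k)<\infty$.

\emph{The asymptotic bound.} Fix $\Delta<\Delta_1<\Delta_2$ and take $\lambda^2=2\Delta_2\log k$. For small $\epsilon$ we have $D^\epsilon_t\le\Delta_1I$ for all $t$. The last term in \eqref{twoparts} is then at most
\[
b_k\,\E[\Delta_1\chi^2_m;\ \Delta_1\chi^2_m>\lambda^2]=k^{1-\Delta_2/\Delta_1+o(1)}\to0 .
\]
Under $\PP_\epsilon$, $U$ is centred Gaussian with some covariance $\Sigma$. In polar coordinates, $|U|^2$ has the law of $(\omega^T\Sigma\omega)\chi^2_m$, where $\omega$ is uniform on the unit sphere and independent of $\chi^2_m$. Conditioning on $\omega$ and using \eqref{constants} gives
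\[
\E_\epsilon[|U|^2;\ |U|\le\lambda]\le c_m\lambda^2,
\]
whatever $\Sigma$ is. Both estimates are uniform in $t$. Hence $\RR(X^*,\epsilon)\le2c_m\Delta_2\log k+q+o(1)$, and we let $\Delta_2\downarrow\Delta$.
\end{proof}

\subsection{Sharpness of the range of growth rates}

\begin{thm}\label{thm:threshold}
Let $0<p<1/(1+e^4)$. For almost every sign sequence, the system \eqref{example} satisfies
\[
\sup_{0<\epsilon\le1}\RR(X^*,\epsilon)<\infty .
\]
\end{thm}

\begin{proof}
Condition (a) of Theorem \ref{thm:linear} fails, so $\RR(\hat x^0,\epsilon)=\infty$ for $\epsilon>0$. By Lemma \ref{lem:diag}(ii), $\|K_t\|$ is unbounded, and $X^*$ is given by \eqref{switch}. Positive constants $c,c',\dots$ below do not depend on $t$ or $\epsilon$.

In the notation of the proof of Lemma \ref{lem:bursts}, we now have $\alpha_*>2$. Choose $2<\alpha<\alpha_*$ and $1/\alpha<\eta<1/2$. Minkowski's inequality gives
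\[
(\mathbf{E}\,w_j^\alpha)^{1/\alpha}\le\sum_{i\ge0}\Lambda(\alpha)^{i/\alpha}<\infty .
\]
By the Borel-Cantelli lemma and \eqref{discrete}, almost every sign sequence satisfies $v_t\le c(1+t)^\eta$ for all $t$.

Next, $K_t$ has at least $\lfloor t\rfloor$ eigenvalues larger than some $c'>0$. To see this, fix a non-zero $h\in C^1_c(0,1)$, and put $h_j=h(\cdot-j)$ and $\psi_j=-\dot h_j-Bh_j$ for $0\le j<\lfloor t\rfloor$. The $\psi_j$ have disjoint supports and bounded $L^2$ norms. Integration by parts gives $\int\psi_je\,dr=\int h_j\,dV$. In each coordinate these variables are independent, with variance $\|h\|_{L^2}^2$. The min-max principle now proves the claim.

Choose $k$ as in the preceding proof. The ratio $L^{\epsilon_k}_t$ increases with each $|Y_j|$, and the variances of the $Y_j$ increase with the noise level. Using also \eqref{LR} and the claim, we get
\[
\PP_\epsilon(\mathcal{Q}_t)\le b_k^{1/2}\,\E_\epsilon(L^{\epsilon_k}_t)^{-1/2}\le b_k^{1/2}\,\E_{\epsilon_k}(L^{\epsilon_k}_t)^{-1/2}
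=b_k^{1/2}\,\E_0\sqrt{L^{\epsilon_k}_t}\le b_k^{1/2}e^{-c''\epsilon^4\lfloor t\rfloor}.
\]
The vector $U^\epsilon_t$ is centred Gaussian with $\E_\epsilon|U^\epsilon_t|^2\le m\epsilon^2v_t$. By the Cauchy-Schwarz inequality,
\[
\E_\epsilon[|U^\epsilon_t|^2;\ \mathcal{Q}_t]\le\sqrt3\,mc\,\epsilon^2(1+t)^\eta\,b_k^{1/4}e^{-c''\epsilon^4\lfloor t\rfloor/2}\le c'''\,b_k^{1/4}\epsilon^{2-4\eta}.
\]
This is bounded on $(0,1]$, since $\eta<1/2$ and $k\le1+2\log_2(1/\epsilon)$. The theorem follows from \eqref{regret}.
\end{proof}

\begin{remark}
These systems also have $\Delta=2$. The bound of Theorem \ref{thm:upper} is thus sharp in the worst case, but it is not attained by every system. The critical value $p=1/(1+e^4)$ is not treated here.
\end{remark}

\end{document}
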